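# MINIMAL INVASION: HOW FAST CAN SEMI-SMOOTH NEWTON CONTINUATION BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal invasion problem of Clason, Ito and Kunisch is solved by semi-smooth Newton steps for a Moreau–Yosida regularization with increasing penalty parameter. We ask what the best possible choice of the parameters can achieve. The observation domain is assumed to be smooth and separated from the sources, and the states are assumed to satisfy a linear independence condition. We show that with full steps no choice gives superlinear convergence, and that no sequence converging to the solution has a rate below $1/2$. This constant is sharp. For nondegenerate problems in $\mathbb R^n$ and step lengths bounded by $T\ge1$, the optimal R-linear rate is exactly $\max(0,1-2T/(n+3))$, which is $(n+1)/(n+3)$ for full steps. For these problems, steps of length $(n+3)/2$ give accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations.

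**Mathematics Subject Classification.** 49M15, 49K20, 90C34.

**Keywords and phrases.** Optimal $L^\infty$ state constraint, semi-smooth Newton method, path-following, lower bounds.

## 1. Introduction

We study the problem

$$
\min_{c\in\mathbb R,\;u\in\mathbb R^m}\ \frac{c^2}{2}+\frac\alpha2|u|^2
\quad\text{s.t.}\quad Ay=f+\sum_{i=1}^m u_i\chi_{\omega_i}\ \text{ in }\Omega,\qquad |y|\le c\ \text{ in }\omega_0,
\tag{P}
$$

which is the norm-constrained case of the minimal invasion problem of Clason, Ito and Kunisch [2]. The domain $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded, $\alpha>0$, and $A$ is an invertible second order elliptic operator with homogeneous Dirichlet conditions. One may think of $f$ as a pollutant, of $\omega_0$ as a town, and of $\omega_1,\dots,\omega_m$ as wells. The state is

$$
y(u)=y_0+\sum_{i=1}^m u_iy_i,\qquad y_0=A^{-1}f,\quad y_i=A^{-1}\chi_{\omega_i}.
$$

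We make two standing assumptions.

**(A1)** The domain $\omega_0\Subset\Omega$ is connected and has a smooth boundary $\Gamma$. Near $\overline\omega_0$, the functions $f,\chi_{\omega_1},\dots,\chi_{\omega_m}$ vanish, and $A=-\sum A_{jk}\partial_j\partial_k+\sum A_j\partial_j+A_0$ is uniformly elliptic with smooth coefficients and $A_0\ge0$.

**(A2)** The functions $1,y_0,\dots,y_m$ are linearly independent on $\omega_0$.

Set $x=(\sqrt\alpha\,u,c)$, and let $x^*$ be the unique solution of (P). In [2] the constraint is replaced by a quadratic penalty with parameter $\gamma$, and a semi-smooth Newton step $x\mapsto N_\gamma(x)$ is derived. For each fixed $\gamma$, the Newton iteration converges locally superlinearly. To solve (P), however, $\gamma$ must tend to infinity, and the cost is the total number of steps. We therefore consider all iterations

$$
x_{k+1}=x_k+t_k\big(N_{\gamma_k}(x_k)-x_k\big),\qquad \gamma_k>0,\quad 0<\inf_k t_k\le\sup_k t_k\le T.
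\tag{1.1}
$$

We call $(\gamma_k,t_k)_k$ a *schedule with step bound $T$*. It may be chosen with complete knowledge of the problem and its solution. Full steps, $t_k=1$, cover Algorithm 1 of [2] with every rule for updating $\gamma$ and for leaving the inner loop. How fast is the best schedule?

Under (A1) and (A2) we obtain the following answers.

1. With full steps, the constraint violation decays at most geometrically, for every starting point and every sequence $\gamma_k$. The same holds after discretization, down to the discretization error (Theorem 3.1).
2. If $x_k\to x^*$, then $\liminf|x_k-x^*|^{1/k}\ge1-T/2$ (Theorem 3.3). Thus full steps gain asymptotically at most one binary digit each. The bound is sharp in every dimension (Section 5.3).
3. Under the usual nondegeneracy conditions of semi-infinite programming, the optimal rate for $T\ge1$ is $\max(0,1-2T/(n+3))$ (Corollary 4.4). In particular, R-superlinear convergence is then possible if and only if $T\ge(n+3)/2$. After initialization, the optimal schedule depends only on $n$ and $T$.

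Model-based updates of $\gamma$ were developed by Hintermüller and Kunisch [9], and the regularization error was analyzed by Hintermüller, Schiela and Wollner [10]. Global rates for a regularized semi-smooth Newton method applied to a fixed objective are given in [1]. The closest work on lower bounds is that of Papadopoulos and Hintermüller [13], who study active set methods without regularization. They prove a mechanism for the growth of iteration counts in obstacle problems and observe logarithmic growth in Signorini problems. We know of no earlier lower bound that holds for all Moreau–Yosida schedules.

Several classical ideas enter the proofs. Section 3 uses estimates in the spirit of Grünbaum's inequality [7]. The linear convergence of Newton's method at a multiple root, and its repair by a longer step, go back to Schröder [14]; see [6] for systems. Two-step superlinear penalty methods for finitely many constraints are due to Gould [5]; see also Dussault [3]. Our lower bounds concern the iteration (1.1) and the pair $(u,c)$. They do not apply to methods that track the contact points explicitly, which converge superlinearly under nondegeneracy [8].

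Section 2 describes the Newton step and a uniform form of Hopf's lemma. The lower bounds are proved in Section 3, and optimal schedules are constructed in Section 4. Section 5 contains examples.

## 2. Regularization and Newton step

To treat both bounds at once, let $S=\overline\omega_0\times\{+,-\}$ and $\partial S=\Gamma\times\{+,-\}$, with Lebesgue and surface measure on each copy. On $S$ define

$$
g_x=\pm y(u)-c,\qquad a=\nabla_xg_x=\big(\pm y_1/\sqrt\alpha,\dots,\pm y_m/\sqrt\alpha,\,-1\big)^T .
$$

These functions are smooth by (A1) and interior regularity. Problem (P) is the minimization of $\frac12|x|^2$ subject to $g_x\le0$, and its regularization is

$$
\min_x\ \frac12|x|^2+\gamma\Phi(x),\qquad \Phi(x)=\frac12\int_S(g_x)_+^2 .
\tag{P$_\gamma$}
$$

Its unique solution is denoted by $x_\gamma$. We also set

$$
\mathcal A(x)=\{g_x>0\},\qquad V(x)=\max_S\,(g_x)_+,\qquad I(x)=\int_S(g_x)_+ .
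$$

The outer loop in [2] terminates when the violation $V$ is small. Throughout, $C$ denotes a positive constant whose value may change. Since $g_{x^*}\le0$, we have $V(x)\le C|x-x^*|$.

After elimination of the state and the adjoint state, the Newton step of [2, Section 4] becomes

$$
N_\gamma(x)=x-\Big(\mathrm{Id}+\gamma\int_{\mathcal A(x)}aa^T\Big)^{-1}\Big(x+\gamma\int_{\mathcal A(x)}g_x\,a\Big).
\tag{2.1}
$$

Equivalently, $z=N_\gamma(x)$ solves $z+\gamma\int_{\mathcal A(x)}g_z\,a=0$. The last component $c(z)$ of $z$ therefore satisfies

$$
c(z)=\gamma\int_{\mathcal A(x)}g_z .
\tag{2.2}
$$

If $c(z)>0$, the new constraint function thus has positive mean on the old active set, whatever the value of $\gamma$. We shall combine this with the steepness of the states near their extrema.

Let $\nu$ be the outer normal of $\Gamma$ and $\rho=\operatorname{dist}(\cdot,\Gamma)$. Choose $r_0>0$ such that $(\sigma,r)\mapsto\sigma-r\nu(\sigma)$ is a diffeomorphism from $\Gamma\times[0,r_0]$ onto the collar $\{\rho\le r_0\}$ in $\overline\omega_0$. Let $\pi$ be the projection of the collar onto $\Gamma$. The same notation is used on $S$. Finally, let $\mathcal V$ be the unit sphere of $\operatorname{span}\{y_0,\dots,y_m\}$ in $C(\overline\omega_0)$.

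**Proposition 2.1.** *If $v\in\mathcal V$ and $v(s)=1$, then $s\in\Gamma$ and $\partial_\nu v(s)>0$. Moreover, there are $\eta_0\in(0,\frac12)$ and $b>0$ such that, for all $v\in\mathcal V$ and $s\in\overline\omega_0$,*

$$
v(s)\ge1-2\eta_0\quad\Longrightarrow\quad\rho(s)<r_0\ \text{ and }\ v(s)\le v(\pi s)-2b\rho(s).
\tag{2.3}
$$

*Proof.* We have $Av=0$ in $\omega_0$, and $v$ is not constant by (A2). The first claim follows from the strong maximum principle and Hopf's lemma [4, Theorem 3.5 and Lemma 3.4].

If the second claim fails, there are $v_j\in\mathcal V$ and $s_j$ with $v_j(s_j)\to1$ such that either $\rho(s_j)\ge r_0$ or $v_j(s_j)>v_j(\pi s_j)-\rho(s_j)/j$. Since the span is finite-dimensional, we may assume that $v_j\to v\in\mathcal V$ in $C^1$ and $s_j\to s$. Then $v(s)=1$, so $s\in\Gamma$, and the second alternative holds for large $j$. The mean value theorem gives $\partial_\nu v(s)\le0$, a contradiction. □

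By (A2), $c^*=\|y(u^*)\|_{C(\overline\omega_0)}>0$. Hence the contact set $K=\{g_{x^*}=0\}$ is a nonempty compact subset of $\partial S$, and $\partial_\nu g_{x^*}>0$ on $K$.

The following conditions are standard in semi-infinite programming; compare [8, 12]. They are assumed only where stated.

**(N1)** The set $K=\{s_1,\dots,s_l\}$ is finite, and the Hessian of $g_{x^*}|_{\partial S}$ is negative definite at each $s_j$.

**(N2)** The vectors $a(s_j)$ are linearly independent, and the multipliers in the optimality condition $x^*+\sum_j\lambda_ja(s_j)=0$ are positive.

Under (N1) there are convenient coordinates near $s_j$. By the Morse lemma with parameters [11, Appendix C.6], for $x$ near $x^*$ there are coordinates $\xi\in\mathbb R^{n-1}$ on $\partial S$, depending smoothly on $x$, in which $g_x=h_j(x)-|\xi|^2$. Extend $\xi$ by composition with $\pi$, and set $r=g_x\circ\pi-g_x$. Since $\partial_\nu g_{x^*}(s_j)>0$, this gives coordinates on a fixed compact neighborhood $U_j$ of $s_j$ in $S$ with

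$$
g_x=h_j(x)-|\xi|^2-r,\qquad r\ge0,\qquad ds=J_j(x,\xi,r)\,d\xi\,dr .
\tag{2.4}
$$

Here $J_j$ is smooth and positive, and the image of $U_j$ contains a fixed half-ball about the origin. The function $h_j(x)=\max_{U_j}g_x$ is smooth and convex. It majorizes $g_x(s_j)$ with equality at $x^*$, so $h_j(x^*)=0$ and $\nabla h_j(x^*)=a(s_j)$.

## 3. Lower bounds

The first bound does not require convergence of the iterates. To include discretizations, we allow $y_0,\dots,y_m$ to be replaced by bounded measurable functions $\tilde y_i$ with

$$
\|\tilde y_i-y_i\|_{L^\infty(\omega_0)}\le\epsilon,\qquad i=0,\dots,m.
$$

The corresponding objects are marked by a tilde, and $\tilde V$ is an essential supremum. Identity (2.2) remains valid for them. For measurable $B\subset S$, let $D(B)=(\int_B\rho)^{1/2}$.

**Theorem 3.1.** *There are $\kappa\in(0,1)$ and $\epsilon_0>0$, depending only on $\omega_0$ and $y_0,\dots,y_m$, with the following property. If $0\le\epsilon\le\epsilon_0$, then for every $x_0$ and every sequence $\gamma_k>0$ the iterates $x_{k+1}=\tilde N_{\gamma_k}(x_k)$ satisfy*

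$$
\tilde V(x_k)\ge\kappa^kD\big(\tilde{\mathcal A}(x_0)\big)-2\epsilon,\qquad k\ge1 .
$$

*Proof.* Let $z=\tilde N_\gamma(x)$ and $B=\tilde{\mathcal A}(x)$. We show that, with $C\ge2$ independent of $x$, $\gamma$ and $\epsilon$,

$$
D(B)\le C\Big(\min\big\{D(\tilde{\mathcal A}(z)),\tilde V(z)\big\}+\epsilon\Big).
\tag{3.1}
$$

Iterating this gives $D(\tilde{\mathcal A}(x_0))\le C^k(\tilde V(x_k)+2\epsilon)$, which is the claim with $\kappa=1/C$.

Write $z=(\sqrt\alpha\,u,c)$ and $Y=\|y(u)\|_{C(\overline\omega_0)}$. By (A2), $Y\ge c_1(1+|u|_1)$ for some $c_1>0$. Set

$$
v=y(u)/Y\in\mathcal V,\qquad g=g_z/Y=\pm v-c/Y,\qquad\epsilon'=\epsilon/c_1 .
$$

Then $|\tilde g_z/Y-g|\le\epsilon'$. We take $\epsilon_0=c_1\eta_0/2$, so that $\epsilon'\le\eta_0/2$. Let $M\ge\eta_0/r_0$ be a bound for the gradients of all functions in $\mathcal V$.

Suppose first that $c/Y\le1-\eta_0$. On the set $\{\pm v>1-\eta_0/4\}$ we have $\tilde g_z\ge c_1\eta_0/4$. In one of the two copies, this set contains the intersection of $\omega_0$ with a ball of fixed radius centered in $\overline\omega_0$. Both terms in the minimum are therefore bounded below by a positive constant, and (3.1) follows from $D(B)\le D(S)$.

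Suppose now that $c/Y>1-\eta_0$. Then (2.2) gives $\int_B(g+\epsilon')\ge0$. We may decrease $b$ in (2.3) so that $b\rho\le\eta_0/2$ on $S$. Where $\pm v<1-2\eta_0$, we have $g+\epsilon'+b\rho\le0$. All other points lie in the collar and, by (2.3), satisfy

$$
g+\epsilon'+b\rho\le g\circ\pi+\epsilon'-b\rho .
$$

Consequently

$$
bD(B)^2\le\int_B(g+\epsilon'+b\rho)\le\int_{\{\rho\le r_0\}}(g\circ\pi+\epsilon'-b\rho)_+\le C\int_{\partial S}(g+\epsilon')_+^2 .
\tag{3.2}
$$

The inequality $g+\epsilon'\le\tilde V(z)/c_1+2\epsilon'$ holds almost everywhere, and hence everywhere by continuity. Thus $D(B)\le C(\tilde V(z)+\epsilon)$.

Furthermore, $g<\eta_0\le Mr_0$. Up to a null set, $\tilde{\mathcal A}(z)$ therefore contains all points $\sigma-r\nu(\sigma)$ with $0\le r<(g(\sigma)-\epsilon')/M$. It follows that

$$
\int_{\partial S}(g-\epsilon')_+^2\le C\,D(\tilde{\mathcal A}(z))^2 .
$$

Together with (3.2) and $(g+\epsilon')_+\le(g-\epsilon')_++2\epsilon'$, this proves (3.1). □

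For the starting point $x_0=0$ used in [2], the argument of the first case bounds $D(\tilde{\mathcal A}(0))$ below uniformly in $\epsilon$. Reducing the violation to the order of the discretization error $\epsilon$ therefore takes at least a fixed multiple of $\log(1/\epsilon)$ steps as $\epsilon\to0$, for every choice of the $\gamma_k$.

From now on $\epsilon=0$. If $\mathcal A(x_0)$ is empty, then $x_1=0$. Hence no full-step sequence converges R-superlinearly to $x^*$.

Sharp constants require more precise information on the level sets of $g_x$.

**Lemma 3.2.** *Let $p=2$, or let (N1) hold and $p=(n+3)/2$. For each $\eta\in(0,\frac12)$ there are a neighborhood $X$ of $x^*$, a finite measure space $(\Sigma,d\sigma)$, disjoint compact sets $U_\sigma\subset S$ with measures $\mu_\sigma$, and a bounded function $W>0$ on $\Sigma$ with the following properties. On $U=\bigcup_\sigma U_\sigma$ we have $ds=d\mu_\sigma\,d\sigma$. For $x\in X$ we have $\mathcal A(x)\subset U$, and with $h_x(\sigma)=\max_{U_\sigma}g_x$,*

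$$
\begin{aligned}
\mu_\sigma\{g_x>h_x(\sigma)-\tau\}&\le(1+\eta)W(\sigma)\tau^{p-1}&&\text{for all }\tau>0,\\
\mu_\sigma\{g_x>h_x(\sigma)-\tau\}&\ge(1-\eta)W(\sigma)\tau^{p-1}&&\text{for }0<\tau\le h_x(\sigma).
\end{aligned}
\tag{3.3}
$$

*Proof.* In both cases $U$ will be a neighborhood of $K$ in $S$, so that $\mathcal A(x)\subset U$ for $x$ near $x^*$.

For $p=2$, let $\Sigma$ be a compact neighborhood of $K$ in $\partial S$ on which $\partial_\nu g_{x^*}>0$. Set $W=1/\partial_\nu g_{x^*}$ and $U_\sigma=\{\sigma-r\nu(\sigma):0\le r\le r_1\}$. Then $d\mu_\sigma=J(\sigma,r)\,dr$, where the Jacobian satisfies $J(\sigma,0)=1$. Choose first $r_1$ and then $X$ small. Along each segment, $g_x$ is then strictly decreasing, is negative at the inner end, and satisfies

$$
(1-\eta)W\le J/|\partial_rg_x|\le(1+\eta)W .
$$

Using $g_x$ as the variable of integration gives (3.3).

Under (N1), let $\Sigma=\{1,\dots,l\}$ with counting measure, and let $\mu_j$ be Lebesgue measure on $U_j$. Shrink $U_j$ and then $X$ until $J_j/J_j(x^*,0,0)\in[1-\eta,1+\eta]$. The volume of $\{r\ge0,\ |\xi|^2+r<\tau\}$ is a constant multiple of $\tau^{(n+1)/2}$, so (3.3) follows from (2.4). □

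**Theorem 3.3.** *Let $p=2$, or let (N1) hold and $p=(n+3)/2$. Suppose that a schedule with step bound $T<p$ produces iterates $x_k\to x^*$. Then $I(x_k)>0$ for large $k$, and*

$$
\liminf_{k\to\infty}\frac{I(x_{k+1})}{I(x_k)}\ge\Big(1-\frac Tp\Big)^p,\qquad
\liminf_{k\to\infty}|x_k-x^*|^{1/k}\ge\liminf_{k\to\infty}V(x_k)^{1/k}\ge1-\frac Tp .
$$

*Proof.* Since $\inf t_k>0$, the points $z_k=N_{\gamma_k}(x_k)$ also converge to $x^*$. Hence $c(z_k)>0$ for large $k$. By (2.2), $\mathcal A(x_k)$ then has positive measure, so $I(x_k)>0$. Write $x=x_k$ and $x'=x_{k+1}$. Again by (2.2),

$$
\int_{\mathcal A(x)}(g_{x'}-g_x)=t_k\int_{\mathcal A(x)}(g_{z_k}-g_x)\ge-T\,I(x).
\tag{3.4}
$$

Fix $\eta$, apply Lemma 3.2, and let $k$ be so large that $x,x'\in X$. Define

$$
H(x)=\Big(\int_\Sigma W\,(h_x)_+^p\,d\sigma\Big)^{1/p}.
$$

Integration of (3.3) with respect to $\tau$ shows that, on $X$,

$$
(1-\eta)H^p\le pI\le(1+\eta)H^p .
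\tag{3.5}
$$

Consider $\sigma$ with $h=h_x(\sigma)>0$, and set $h'=h_{x'}(\sigma)$. On $U_\sigma$ we have the pointwise bound

$$
g_{x'}\le(g_{x'}-h'+h)_++h'_+-h .
$$

By (3.3),

$$
\int(g_{x'}-h'+h)_+\,d\mu_\sigma\le\frac{1+\eta}{p}Wh^p,\qquad
\int(g_x)_+\,d\mu_\sigma\ge\frac{1-\eta}{p}Wh^p,
$$

and $\mu_\sigma(\mathcal A(x))$ lies between $(1-\eta)Wh^{p-1}$ and $(1+\eta)Wh^{p-1}$. Since $p\ge2$, we obtain

$$
\int_{\mathcal A(x)}(g_{x'}-g_x)\,d\mu_\sigma\le(1+\eta)Wh^{p-1}h'_+-(1-2\eta)Wh^p .
$$

Integrate over $\sigma$ and use Hölder's inequality. With (3.4) and (3.5), this gives

$$
-\frac{T(1+\eta)}{p}H(x)^p\le(1+\eta)H(x)^{p-1}H(x')-(1-2\eta)H(x)^p .
$$

Therefore, for all large $k$,

$$
H(x_{k+1})\ge\Big(\frac{1-2\eta}{1+\eta}-\frac Tp\Big)H(x_k).
$$

The claims follow from (3.5) and $H\le C_\eta V$ by letting $\eta\to0$. □

**Remark 3.4.** The bound on $V(x_k)^{1/k}$ extends to ordinary state constraints and infinite-dimensional controls. Consider the minimization of $\frac12\|x\|^2$ in a Hilbert space subject to $g_x=y(x)-c\le0$ on $\overline\omega_0$, with $c\ge0$ fixed. Assume that $x\mapsto y(x)\in C^2(\overline\omega_0)$ is continuous and affine, and that $Ay(x)=0$ in $\omega_0$. Assume also that $x^*\ne0$, that $y(x^*)$ is not constant, and that there is a strictly feasible point $\hat x$.

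Testing the Newton equation with $\hat x-x^*$ gives

$$
\langle z,\hat x-x^*\rangle=\gamma\int_{\mathcal A(x)}g_z\,\beta,\qquad\beta=g_{x^*}-g_{\hat x}.
$$

The left side is positive for $z$ near $x^*$, because $\langle x^*,\cdot-x^*\rangle$ is nonnegative on a ball about $\hat x$. The weight $\beta$ is continuous and positive near $K$. The two preceding proofs therefore apply with $\beta\,ds$ in place of $ds$.

## 4. Optimal schedules

We now show that the bounds of Theorem 3.3 can be attained. We say that $\Phi$ has a *normal form of exponent $p\ge2$* if, near $x^*$,

$$
\Phi=\sum_{j=1}^l\frac{w_j}{p+1}(q_j)_+^{p+1},\qquad\nabla^2\Phi(x)=\int_{\mathcal A(x)}aa^T,
\tag{4.1}
$$

where:

- $w_j>0$ and $q_j=\varphi_jh_j$, with $\varphi_j$ smooth and positive, $h_j$ smooth and convex, and $h_j(x^*)=0$;
- the vectors $\nabla q_j(x^*)$ are linearly independent, and $x^*+\sum_jw_j\nabla q_j(x^*)=0$.

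In this case (2.1) is the classical Newton step for $(\mathrm P_\gamma)$ near $x^*$.

**Proposition 4.1.** *Under (N1) and (N2), $\Phi$ has a normal form of exponent $p=(n+3)/2$.*

*Proof.* By (2.4), the set $\{g_x=0\}$ has measure zero for $x$ near $x^*$. Dominated convergence gives the formula for $\nabla^2\Phi$.

If $h_j=h_j(x)>0$, scaling in (2.4) shows that $U_j$ contributes $h_j^{p+1}\psi_j(x,\sqrt{h_j})/(p+1)$ to $\Phi$, where

$$
\psi_j(x,\tau)=\frac{p+1}{2}\int_{r\ge0}(1-|\xi|^2-r)_+^2\,J_j(x,\tau\xi,\tau^2r)\,d\xi\,dr .
$$

This function is smooth, positive and even in $\tau$. By Whitney's theorem on even functions [15], it is a smooth function of $(x,\tau^2)$. Hence $\Phi=\sum_j(h_j)_+^{p+1}\Psi_j/(p+1)$ with smooth functions $\Psi_j(x)>0$.

Set $\varphi_j=(\Psi_j/w_j)^{1/(p+1)}$, and determine $w_j>0$ from $w_j\varphi_j(x^*)=\lambda_j$. Then $w_j\nabla q_j(x^*)=\lambda_ja(s_j)$, and (N2) gives the remaining properties. □

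We shall see that $q_j(x_\gamma)$ is close to $\gamma^{-1/p}$ for every $j$. Accordingly, we compare a point $x$ with a *level* $\delta>0$ by means of

$$
E=|x-x^*|,\qquad e_j=q_j(x)/\delta-1,\qquad e=\max_j|e_j| .
$$

**Lemma 4.2.** *Let $\Phi$ have a normal form of exponent $p$. There are $C_0\ge1$ and $c_0>0$ with the following property. Let $\Lambda\ge1$, $1\le t\le p$ and $F=E+\Lambda\delta$, and suppose that $e\le\frac12$ and $\Lambda F\le c_0$. Set*

$$
\gamma=\Lambda\delta^{-p},\qquad x^+=x+t(N_\gamma(x)-x),\qquad\delta^+=\Big(1-\frac tp+\frac{t}{p\Lambda}\Big)\delta .
$$

*Then the quantities $E^+,e^+$ belonging to $(x^+,\delta^+)$ satisfy*

$$
E^+\le C_0F,\qquad e^+\le C_0\big(e+F^2/\delta^+\big).
\tag{4.2}
$$

*If $\Lambda=t=1$, then $\delta^+=\delta$ and*

$$
E^+\le C_0(\delta+eE+E^2),\qquad e^+\le C_0\big(e^2+F^2/\delta\big).
\tag{4.3}
$$

*Proof.* All constants are independent of $x$, $\delta$, $\Lambda$ and $t$. Let $G$ be the matrix with columns $\nabla q_j(x)$, and set

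$$
\mu_j=\gamma w_jq_j^p=\Lambda w_j(1+e_j)^p,\qquad M=\mathrm{Id}+\sum_j\mu_j\nabla^2q_j(x),\qquad d=N_\gamma(x)-x .
$$

Define $\zeta\in\mathbb R^l$ by $w_j+\zeta_j=\mu_j(1+p\,\nabla q_j\cdot d/q_j)$. The Newton equation then takes the form

$$
Md+G\zeta=-(x+Gw),\qquad\nabla q_j\cdot d=\frac{q_j}{p}\Big(\frac{w_j+\zeta_j}{\mu_j}-1\Big).
\tag{4.4}
$$

If $G^Tv=0$, then $\nabla h_j(x^*)\cdot v=O(E|v|)$. The product rule and the convexity of $h_j$ give $v^T\nabla^2q_j(x)v\ge-CE|v|^2$. For small $c_0$, we thus have $v^TMv\ge\frac12|v|^2$ on $\ker G^T$. Also, $\|M\|\le C\Lambda$, and $G$ is uniformly injective.

These facts imply that

$$
Mv+G\zeta=R\quad\Longrightarrow\quad|v|\le C\big(|R|+\Lambda|G^Tv|\big),\quad|\zeta|\le C\big(|R|+\Lambda|v|\big).
\tag{4.5}
$$

Indeed, split $v=v_0+v_1$ orthogonally with $v_0\in\ker G^T$. Then $|v_1|\le C|G^Tv|$, and testing with $v_0$ gives $\frac12|v_0|\le|R|+C\Lambda|v_1|$. The bound on $\zeta$ follows from the injectivity of $G$.

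We apply (4.5) to (4.4), where $x+Gw=O(E)$. First, $|\zeta|\le C(E+\Lambda|d|)$. The second equation in (4.4) then gives $|G^Td|\le C\delta(1+|d|)$, and so

$$
|d|\le C\big(E+\Lambda\delta(1+|d|)\big).
$$

Since $\Lambda\delta\le c_0$, the last term can be absorbed. We find

$$
|d|\le CF,\qquad|\zeta|\le C\Lambda F,\qquad|G^Td|\le C\delta .
$$

This proves the bound on $E^+$ in (4.2). Taylor expansion, (4.4) and $\delta|\zeta|/\Lambda\le CF^2$ yield

$$
q_j(x^+)=\delta\Big[\Big(1-\frac tp\Big)(1+e_j)+\frac{t}{p\Lambda}(1+e_j)^{1-p}\Big]+O(F^2).
$$

After division by $\delta^+$, the main term is a convex combination of $1+e_j$ and $(1+e_j)^{1-p}$. It equals $1+O(e)$ in general. For $\Lambda=t=1$ the linear terms cancel, and it equals $1+O(e^2)$. This proves both bounds on $e^+$.

Finally, let $\Lambda=t=1$ and $v=x^+-x^*$. Taylor expansion gives

$$
x+Gw=M(x-x^*)+O(eE+E^2),\qquad G^T(x-x^*)=O(\delta+E^2).
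$$

Hence $Mv+G\zeta=O(eE+E^2)$ and $G^Tv=O(\delta+E^2)$. The bound on $E^+$ in (4.3) follows from (4.5). □

The resulting schedule is stated as Algorithm 1. Its penalty parameters never decrease. For $T=1$ it is the method of [2] with growing update factors and prescribed numbers of inner steps.

---

**Algorithm 1.** Continuation with exponent $p$ and step bound $T\ge1$.

1. Choose $x_0$ and $\delta=\delta_0\in(0,1)$.
2. If $T<p$, set $\theta=1-T/p$, $L=\lceil\sqrt{\log(1/\delta)}\,\rceil$ and $\delta'=\theta^L\delta$. With $\gamma=(\delta')^{-p}$, take $L$ steps of length $T$, followed by $\lceil\sqrt L\,\rceil+1$ full steps.
3. If $T\ge p$, set $\delta'=\delta^{7/6}$. Take one step of length $p$ with $\gamma=\delta^{-p-1/6}$, followed by one full step with $\gamma=(\delta')^{-p}$.
4. Replace $\delta$ by $\delta'$ and return to 2.

---

**Theorem 4.3.** *Let $\Phi$ have a normal form of exponent $p$, and let $T\ge1$. Let $\delta_0$ be sufficiently small, and let $|x_0-x_{\gamma}|\le\delta_0^2$ for $\gamma=\delta_0^{-p}$. Then the iterates of Algorithm 1 converge to $x^*$, and:*

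*(i) if $T<p$, then $\limsup_{k\to\infty}|x_k-x^*|^{1/k}\le1-T/p$;*

*(ii) if $T\ge p$, then $|x_k-x^*|\le C\delta_0^{\frac56(7/6)^{\lfloor k/2\rfloor}}$ for all $k$.*

*Proof.* Consider the system

$$
x+\sum_jw_j\varrho_j^p\nabla q_j(x)=0,\qquad q_j(x)=\delta\varrho_j,\quad j=1,\dots,l .
$$

For $\delta=0$ it has the solution $x=x^*$, $\varrho_j=1$. Its Jacobian there is invertible by the argument for (4.5). The implicit function theorem gives solutions $x=x^*+O(\delta)$, $\varrho_j=1+O(\delta)$. For $\delta>0$, such an $x$ is stationary for $(\mathrm P_\gamma)$ with $\gamma=\delta^{-p}$, and hence equals $x_\gamma$.

Consequently, for a suitable $C_1\ge2C_0$ and small $\delta_0$, the pair $(x_0,\delta_0)$ satisfies

$$
E\le C_1\delta,\qquad e\le\delta^{2/5}.
\tag{4.6}
$$

We show that, for all sufficiently small $\delta$, one cycle of the algorithm carries (4.6) from level $\delta$ to level $\delta'$.

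*The case $T<p$.* To the successive iterates of the cycle we assign the levels $z_i\delta'$ given by Lemma 4.2. Then $\Lambda=z_i^p$ in step $i$, and

$$
z_0=\theta^{-L},\qquad z_{i+1}=\Big(1-\frac tp\Big)z_i+\frac tp\,z_i^{1-p}.
$$

During the first $L$ steps we have $z_i\ge\theta^{i-L}\ge1$ and $z_{i+1}-1\le\theta(z_i-1)$. Hence $1\le z_L\le2$.

For $t=1$ the recursion is Newton's method for $z^p=1$. It decreases to $1$ and converges quadratically, uniformly for starting values in $[1,2]$. Since $\log(1/\delta)\le L^2$, a further $\lceil\sqrt L\,\rceil$ steps give $0\le z_i-1\le\delta$ if $\delta$ is small.

In the following, $o(1)$ refers to $\delta\to0$. The cycle has $O(L)$ steps, and $\exp(O(L))=\delta^{-o(1)}$. All levels lie in $[\delta',\delta]$, where $\delta'=\delta^{1+o(1)}$, and $\Lambda\le\theta^{-pL}$. Induction with (4.2) shows that, before the last step of the cycle, the $i$-th iterate satisfies

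$$
F\le(C_0+1)^i(C_1+\theta^{-pL})\delta\le\delta^{1-o(1)},\qquad e\le\delta^{2/5-o(1)} .
$$

These bounds also verify the hypotheses of Lemma 4.2 at each step.

We now replace the current level $z_i\delta'$ by $\delta'$. This changes $e$ by $O(\delta)$. The last step then has $\Lambda=t=1$, and (4.3) gives

$$
E^+\le C_0\delta'+\delta^{7/5-o(1)}\le C_1\delta',\qquad e^+\le\delta^{4/5-o(1)}\le(\delta')^{2/5}.
$$

Thus (4.6) is preserved.

Let cycle $j$ have the parameters $\delta_j$ and $L_j$, and set $\ell_j=L_0+\dots+L_{j-1}$. Then $\delta_j=\delta_0\theta^{\ell_j}$, $L_j\to\infty$ and $L_j=o(\ell_j)$. Cycle $j$ consists of $(1+o(1))L_j$ steps, so each of its iterates has index $k=(1+o(1))\ell_j$. Therefore

$$
|x_k-x^*|\le\delta_j^{1-o(1)}=\theta^{(1-o(1))k},
$$

which proves (i).

*The case $T\ge p$.* The first step has $t=p$ and $\Lambda=\delta^{-1/6}$. Thus $\delta^+=\delta'$, $F=O(\delta^{5/6})$ and $\Lambda F=O(\delta^{2/3})$. By (4.2), it leads to

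$$
E=O(\delta^{5/6}),\qquad e=O(\delta^{2/5}+\delta^{1/2}).
$$

The second step has $\Lambda=t=1$, and (4.3) gives

$$
E^+\le C_0\delta'+O(\delta^{37/30})\le C_1\delta',\qquad e^+=O(\delta^{1/2})\le\delta^{7/15}=(\delta')^{2/5}.
$$

Again (4.6) is preserved, and (ii) follows. □

**Corollary 4.4.** *Let (N1) and (N2) hold, and let $T\ge1$. For every starting point,*

$$
\min\ \limsup_{k\to\infty}|x_k-x^*|^{1/k}=\max\Big(0,\,1-\frac{2T}{n+3}\Big),
$$

*where the minimum is taken over all schedules with step bound $T$ for which $x_k\to x^*$. If $T\ge(n+3)/2$, one such schedule reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps.*

*Proof.* The lower bound is Theorem 3.3. For the upper bound, fix $\delta_0$ as in Theorem 4.3 and set $\gamma=\delta_0^{-p}$. The objective of $(\mathrm P_\gamma)$ is strongly convex with Lipschitz gradient. The matrices inverted in (2.1) lie between $\mathrm{Id}$ and $(1+C\gamma)\mathrm{Id}$. Steps with Armijo damping therefore converge to $x_\gamma$, and after finitely many of them the error is at most $\delta_0^2$. Continue with Algorithm 1 and apply Proposition 4.1 and Theorem 4.3. □

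## 5. Examples

### 5.1. The convection-diffusion model problem

As in [2, Section 5], let $\Omega$ be a square, let $A$ be a convection-diffusion operator with constant coefficients and $A_0=0$, and let $f\ge0$, $f\not\equiv0$, be bounded and supported in a strip along one side. Suppose that the town and the wells are discs whose closures lie in $\Omega$ and are disjoint from each other and from the strip. Then (A1) holds.

To verify (A2), let $v=\sum_{i=0}^m\beta_iy_i$ be constant on $\omega_0$. By analyticity, $v$ is constant on the connected complement of the wells and the strip. The boundary condition shows that the constant is zero.

Let $\phi$ be a cut-off function that equals one near $\overline\omega_i$ and is supported away from the other sources. Since $A^*1=0$, we have $\beta_i|\omega_i|=\int vA^*\phi=0$ for $i\ge1$. Finally, $y_0>0$ gives $\beta_0=0$.

Every convergent full-step schedule for this problem thus needs asymptotically at least $\log10/\log2\approx3.32$ steps per decimal digit. If (N1) and (N2) hold, the optimal number is $\log10/\log(5/3)\approx4.51$, and the critical step length is $5/2$. These figures concern the continuous problem. On a fixed grid, Theorem 3.1 gives information only above the discretization error.

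### 5.2. Nondegenerate problems

Every problem satisfying (A1) and (A2) can be made nondegenerate by an arbitrarily small smooth change of $\omega_0$. Indeed, Slater's condition holds because $c$ is free. By Carathéodory's theorem for cones, there are $s_j\in K$ and $\lambda_j>0$ such that $x^*+\sum_j\lambda_ja(s_j)=0$ and the $a(s_j)$ are linearly independent.

Choose a smooth function $\phi\ge0$ on $\Gamma$ that vanishes exactly at these points and has a positive definite Hessian there. Move $\Gamma$ inward along its normals by $\tau\phi$, with $\tau>0$ small. Assumptions (A1) and (A2) persist, and $x^*$ remains feasible and optimal. By Proposition 2.1, the new contact set consists exactly of the $s_j$.

The tangential Hessian at $s_j$ was negative semi-definite. It changes by $-\tau\,\partial_\nu g_{x^*}(s_j)\nabla^2\phi(s_j)$ and so becomes negative definite. Hence (N1) and (N2) hold.

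### 5.3. A problem with optimal rate $1/2$

In $\mathbb R^n$, let

$$
\Omega=\{|s|<6\},\quad\omega_0=\{2<|s|<3\},\quad\omega_1=\{|s|<1\},\quad f=\chi_{\{4<|s|<5\}},\quad A=-\Delta+1 .
$$

The states $y_0$ and $y_1$ are radial and positive. Away from their sources they satisfy $(r^{n-1}y_i')'=r^{n-1}y_i>0$. Since $y_0'(0)=0$ and $y_1'(6)\le0$, we have $y_0'>0>y_1'$ on $[2,3]$. The two states are therefore linearly independent there. As $A1\ne0$, assumption (A2) holds.

Comparison with $u=0$ gives $\alpha|u^*|^2\le\|y_0\|_{C(\overline\omega_0)}^2$. For large $\alpha$, the optimal state and its radial derivative are thus positive on $[2,3]$. The contact set is the whole sphere $\{|s|=3\}\times\{+\}$.

Near $x^*$, let $h(x)=y(u)(3)-c$, which is affine. Using $\tau=y(u)(3)-y(u)(|s|)$ as the variable of integration, we find

$$
\Phi(x)=\frac12\int_0^{h(x)_+}(h(x)-\tau)^2J(x,\tau)\,d\tau=\frac13h(x)_+^3\,\Psi(x),
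$$

with $J$ and $\Psi$ smooth and positive. Moreover, $\{g_x=0\}$ is a null set and $x^*+c^*\nabla h=0$. As in Proposition 4.1, $\Phi$ has a normal form of exponent $2$.

By Theorems 3.3 and 4.3, the optimal rate for this problem is $1-T/2$ for $1\le T<2$. In particular, the bound $1/2$ for full steps cannot be improved in any dimension $n\ge2$.
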